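\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb R}
\newcommand{\pp}{\mathbb P}
\newcommand{\ee}{\mathbb E}
\newcommand{\ind}{\mathcal I}
\newcommand{\allind}{\overline{\mathcal I}}
\newcommand{\init}{\mathrm{in}}
\newcommand{\xin}{X^{\mathrm{in}}}
\newcommand{\Fs}{F^{\sharp}}
\newcommand{\FR}{F^{\mathcal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ev}{\operatorname{Ev}}
\newcommand{\avg}{\operatorname{avg}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Sums-of-Squares Policy Iteration\\ for the Exact Template Semantics}
\author{Claude}
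\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-policy iteration refines an inductive invariant of a program through a sequence of convex optimization problems. For piecewise polynomial systems, the Sums-of-Squares (SOS) version of Adj\'e, Garoche and Magron converges, under attainment hypotheses, to some fixpoint of a relaxed semantics. This relaxation can lose a fixed amount of precision at every degree.

We give a variant that uses polynomial multipliers of increasing degree. We assume that guards are read as weak inequalities and that the starting invariant is bounded. The iterates are then inductive and decrease to a fixpoint of the \emph{exact} abstract semantics. The $k$-th iterate is at least as precise as every template invariant that tolerates perturbations of an explicit size $O(\log^2k/k^2)$. Hence the limit is the best template invariant whenever that invariant is stable under perturbation. Under Lipschitz stability the error is $O(1/k^2)$. We show that this rate is attained and that stability cannot be omitted. For radially increasing templates, and guards and initial sets with a linear error bound, Lipschitz stability holds for all but finitely many dilations of the system that admit a bounded template invariant.
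\end{abstract}

\section{Introduction}

Embedded controllers run a loop in which a numerical state is tested and updated. With saturations or scheduled gains, the update is piecewise polynomial. To certify such a program one needs bounds on its variables, and these bounds are useful only if they are tight enough to exclude the unsafe states.

Template analysis fixes finitely many polynomials $p$ and looks for numbers $w(p)$ such that the inequalities $p(x)\le w(p)$ form an inductive invariant. There is a best choice of $w$, namely the least fixpoint $\mu$ of the abstract semantics $\Fs$. Since evaluating $\Fs$ is a nonconvex problem, numerical methods replace it with a relaxation $\FR\ge\Fs$ and then look for a fixpoint of $\FR$. Precision can thus be lost twice: in the relaxation, and in the choice of the fixpoint. We study how to control both losses while keeping the main asset of min-policy iteration, which is that every iterate is a valid invariant.

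\subsection*{Related Works}

Min-policy iteration entered static analysis in~\cite{CGG} and was combined with semidefinite programming (SDP) in~\cite{AGG}. The closest work to ours is its SOS extension by Adj\'e, Garoche and Magron~\cite{AGM}. Their main result, Theorem~5.1, states that the iterates decrease to a post-fixpoint of $\FR$. This limit is a fixpoint of $\FR$ if the SOS problems have optimal solutions at every iterate and at the limit. The theorem gives no rate and no upper bound on the limit in terms of $\mu$.

Least fixpoints are known to be computable in several settings. Max-strategy iteration~\cite{GS} handles maxima of monotone order-concave maps, and so finds the least fixpoint of the relaxed semantics of~\cite{AGG}. Nonexpansive piecewise affine maps are treated in~\cite{AGG14}, and Monniaux and Seidl~\cite{MS} combine max- and min-policies for piecewise affine equations. These methods solve the equations they are given and do not reduce the gap between $\FR$ and $\Fs$. Quantifier elimination yields $\mu$ symbolically~\cite{Mon}, at a high cost. Among SDP methods, Wu et al.~\cite{Wu} approximate from inside the set of valid parameters of a polynomial template. They use certificates in both the state variables and the parameters, and prove convergence and weak completeness under a robustness hypothesis.

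The hierarchy of~\cite{Las} for a single polynomial optimization problem has received much quantitative study; see~\cite{BM,HVZ,GKV} and the recent preprints~\cite{TB,ZG}. We claim no new rate for that problem. A fixpoint computation needs an estimate that is uniform in the bounds $w$, including values at which a guarded set degenerates or becomes empty. We prove such an estimate directly. The proof combines two known ideas: polynomial kernels~\cite{FF}, in particular squared kernels~\cite{GKV}, and the reweighting of pseudo-expectations by squares~\cite{BKS}.

\subsection*{Contributions}

We modify the algorithm of~\cite{AGM} in two ways. The multipliers of the templates are SOS polynomials of increasing degree instead of scalars, so that a policy is evaluated by SDP instead of linear programming. Moreover, each policy is selected at a point found by an ascending search below the current iterate. For guards read as weak inequalities and a bounded starting invariant, we prove the following (Theorem~\ref{main}).
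\begin{itemize}
\item The iterates decrease to a fixpoint of $\Fs$ itself. No attainment hypothesis or constraint qualification is needed.
\item The $k$-th iterate lies between $\mu$ and the best invariant of the semantics perturbed by an explicit $\eps_k=O(\log^2k/k^2)$.
\item The limit is $\mu$ if $\mu$ is stable under these perturbations. The error is $O(1/k^2)$ if $\mu$ is Lipschitz stable.
\end{itemize}
Theorem~\ref{generic} shows that, for radially increasing templates, stability fails for only finitely many dilations of the system. The same holds for Lipschitz stability if the guards and the initial set have a linear error bound. Proposition~\ref{sharp} gives a system on which our error is $\Theta(1/k^2)$ while every post-fixpoint of $\FR$, including the least, has error at least $1/4$ at every degree. It also shows that the stability hypothesis cannot be removed. Finally, Proposition~\ref{scalar} removes the attainment hypotheses in the original setting of~\cite{AGM}, with scalar multipliers and without boundedness.

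\subsection*{Organization of the paper}

Section~\ref{sec:systems} describes the systems, and Section~\ref{sec:templates} their template invariants. Section~\ref{sec:relaxed} bounds the error of the relaxed semantics. Section~\ref{sec:policy} presents the algorithm and its convergence. Section~\ref{sec:example} establishes the lower bounds on a running example.

\section{Piecewise Polynomial Systems}
\label{sec:systems}

As in~\cite{AGM}, a \emph{constrained piecewise discrete-time polynomial system} (PPS) on $\rr^d$ consists of a nonempty compact initial set $\xin$, a loop condition $X^0$, and finitely many cases $X^i$ with polynomial updates $T^i$, $i\in\ind$. All these sets are conjunctions of polynomial inequalities. A trajectory starts in $\xin$ and moves from $x\in X^0\cap X^i$ to $T^i(x)$.

\emph{Throughout the paper, all inequalities describing these sets are read as weak inequalities.} Cases may then overlap, and any enabled update may be applied. This can only add trajectories, so our invariants are also valid for the program with strict tests. The SOS relaxation of~\cite{AGM} makes the same identification. Our statements about exactness refer to the system with weak tests.

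For $i\in\ind$, let $G^i$ be the finite family of polynomials describing $X^0\cap X^i=\{x\mid g(x)\ge0\ \forall g\in G^i\}$. We treat initialization as one more case: $\allind=\ind\cup\{\init\}$, the map $T^{\init}$ is the identity, and $G^{\init}$ describes $\xin$.

\begin{example}[Running example]
\label{running}
Let $d=3$, $\alpha\in\{0,1\}$ and $f_0=x_2^2-x_1x_2$. The system has a single case, with
\begin{gather*}
G^{\init}=\{x_2,\ x_1-x_2,\ -x_3,\ 1-x_1^2,\ 1-x_2^2,\ 1-x_3^2\},\\
G^1=\{\tfrac14-x_3^2\},\qquad T^1(x)=\big(0,\ 0,\ \alpha x_3+\tfrac14f_0(x)\big).
\end{gather*}
\end{example}

\section{Template Invariants and Their Perturbations}
\label{sec:templates}

Fix a finite set $\pp$ of nonconstant polynomials, the \emph{templates}. Vectors of $\rr^\pp$ are ordered coordinatewise, with meet $\wedge$ and join $\vee$. A scalar added to a vector is added to each coordinate. For $v\in\rr^\pp$, put
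\[
v^\star=\{x\mid q(x)\le v(q)\ \forall q\in\pp\},\qquad
G^i(v)=G^i\cup\{v(q)-q\mid q\in\pp\}\quad(i\in\ind),
\]
and $G^{\init}(v)=G^{\init}$. The \emph{exact abstract semantics} is the monotone map
\[
\Fs(v)(p)=\max_{i\in\allind}\ \sup\{p(T^i(x))\mid g(x)\ge0\ \forall g\in G^i(v)\},
\]
where $\sup\emptyset=-\infty$. The set $v^\star$ is an inductive invariant if and only if $v$ is a \emph{post-fixpoint}, that is, $\Fs(v)\le v$. Every post-fixpoint dominates the vector $b$ defined by $b(p)=\max_{\xin}p$.

Unless stated otherwise, we are given a post-fixpoint $w^0$ describing a set contained in a known cube. After rescaling the variables, this reads
\begin{equation}
\tag{H}\label{H}
w^0\in\rr^\pp,\qquad \Fs(w^0)\le w^0,\qquad (w^0)^\star\subseteq K:=[-1,1]^d .
\end{equation}
By Tarski's theorem on the interval $[b,w^0]$, the map $\Fs$ has a least post-fixpoint $\mu$, which is its least fixpoint. We call it the \emph{best template invariant}.

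For $\eps\ge0$, the \emph{perturbed semantics} allows an error $\eps$ in each test and in each computed template value:
\[
F_\eps(v)(p)=\eps+\max_{i\in\allind}\ \sup\{p(T^i(x))\mid x\in K,\ g(x)\ge-\eps\ \forall g\in G^i(v)\}.
\]
This map is real valued, at least $b$, and monotone in $v$. We have $F_\eps+h\le F_{\eps+h}$ for $h\ge0$. Also $F_0(v)\le\Fs(v)$, with equality when $v\le w^0$. Let $\mu_\eps$ be the least vector $v$ such that
\[
w^0\wedge F_\eps(v)\le v .
\]
Because of the meet with $w^0$, bounds that are already known need not tolerate any perturbation. By Tarski's theorem, $\mu_\eps$ exists, equals $w^0\wedge F_\eps(\mu_\eps)$, and is nondecreasing in $\eps$. Since $w^0\wedge F_0=\Fs$ on $[b,w^0]$, we have $\mu_0=\mu$.

\begin{definition}[Stability]
Put $\mu_+=\lim_{\eps\downarrow0}\mu_\eps$. We say that $\mu$ is \emph{stable} if $\mu_+=\mu$, and \emph{Lipschitz stable} if $\mu_\eps=\mu+O(\eps)$ as $\eps\downarrow0$.
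\end{definition}

\begin{proposition}[Properties of the perturbed semantics]
\label{perturb}
\leavevmode
\begin{enumerate}
\item If $v^k\to v$ in $\rr^\pp$ and $0\le\eps_k\to0$, then $\limsup_kF_{\eps_k}(v^k)\le F_0(v)$.
\item If $F_0(v)(p)<v(p)$ for all $p$, then $\mu_\eps\le v$ for all small $\eps>0$.
\item There is $\nu>0$ such that $\mu_\eps=\mu_++O(\eps^\nu)$ as $\eps\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Fix $p$, and choose a case and a point of $K$ attaining each $F_{\eps_k}(v^k)(p)$. Along a subsequence realizing the upper limit, we may assume that the case $i$ is constant and that the points converge. Their limit satisfies the constraints $G^i(v)$.

2. By the first assertion, $F_\eps(v)\le v$ for small $\eps$.

3. The graph of $\eps\mapsto\mu_\eps$ is defined by a first-order formula over the reals, so it is semi-algebraic. A bounded semi-algebraic function of one variable has a Puiseux expansion at $0^+$ with nonnegative exponents~\cite{BCR}.
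\end{proof}

\begin{example}
\label{running2}
For Example~\ref{running}, take $q_1=-x_1x_2$, $q_2=x_2^2-x_1^2$, $q_3=x_3$ and
\[
\pp=\{x_1^2,\ x_2^2,\ x_3^2,\ q_1,\ q_2,\ q_3\},\qquad w^0=(1,1,1,1,1,1).
\]
Then $(w^0)^\star=K$, and~\eqref{H} holds because $|f_0|\le2$ on $K$. Writing $t^+=\max(t,0)$, we have
\[
f_0=|x_2|(|x_2|-|x_1|)+2q_1^+\le q_2^++2q_1^+ .
\]
Thus $b=(1,1,1,0,0,0)$ is a post-fixpoint, and $\mu=b$ for both values of $\alpha$.

A point of $K$ satisfying $G^{\init}$ up to $\eps$ has $x_1,x_2\ge-2\eps$, $|x_2|\le|x_1|+\eps$ and $x_3\le\eps$. So $q_1,q_2,q_3\le2\eps$ there. For $\alpha=0$, the vector $v=(1,1,1,3\eps,3\eps,4\eps)$ therefore satisfies $w^0\wedge F_\eps(v)\le v$. In this case $\mu_\eps\le\mu+4\eps$, and $\mu$ is Lipschitz stable.
\end{example}

\section{Relaxed Semantics with Polynomial Multipliers}
\label{sec:relaxed}

Let $\|\psi\|$ be the sum of the absolute values of the coefficients of a polynomial $\psi$. This norm is submultiplicative. Fix an integer $D\ge1$ and a real $M\ge1$ such that
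\begin{equation}
\label{size}
\deg\psi\le2D\qquad\text{and}\qquad\|\psi-\psi(0)\|\le M
\end{equation}
for all $\psi\in G^i$ and all $\psi=p\circ T^i$, where $i\in\allind$ and $p\in\pp$. Then~\eqref{size} holds for all $\psi\in G^i(v)$, whatever the vector $v$.

\subsection{Sums-of-Squares certificates}

For a finite family $G$ of polynomials, let $Q_r(G)$ be the cone of polynomials
\[
\sigma_0+\sum_{g\in G}\sigma_g\,g+\sum_{j=1}^d\tau_j\,(1-x_j^2),
\]
where the $\sigma$'s and $\tau$'s are SOS and each term has degree at most $2r$. We call $r$ the \emph{order}. Membership in $Q_r(G)$ is an SDP constraint~\cite{Las}. A \emph{pseudo-expectation} for $Q_r(G)$ is a linear form $L$ on the polynomials of degree at most $2r$ that is nonnegative on $Q_r(G)$ and has $L(1)=1$. The following facts are standard.

\begin{proposition}[Elementary certificates]
\label{basic}
\leavevmode
\begin{enumerate}
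\item If $U$ is univariate, of degree at most $2r$ and nonnegative on $[-1,1]$, then $U(x_j)\in Q_r(\emptyset)$.
\item If $\deg\psi\le2r$, then $\|\psi\|\pm\psi\in Q_r(\emptyset)$.
\item If $\deg f\le2r$, then $\inf\{\eta\mid\eta-f\in Q_r(G)\}=\sup_LL(f)$, where $L$ ranges over the pseudo-expectations for $Q_r(G)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. This is the Markov--Luk\'acs theorem~\cite[Theorem~1.21.1]{Sze}, combined in odd degree with $2(1\pm t)=(1\pm t)^2+(1-t^2)$.

2. A monomial of degree at most $2r$ is a product $yz$ of monomials of degree at most $r$. A telescoping sum shows that $1-y^2$ and $1-z^2$ lie in $Q_r(\emptyset)$. Conclude with $2(1\pm yz)=(y\pm z)^2+(1-y^2)+(1-z^2)$.

3. The inequality $\ge$ is clear. If $\eta-f\notin Q_r(G)$, separation gives a nonzero form $L$, nonnegative on $Q_r(G)$, with $L(\eta-f)\le0$. By the second assertion $|L(\psi)|\le\|\psi\|L(1)$ for all $\psi$, so $L(1)>0$. After normalization, $L(f)\ge\eta$.
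\end{proof}

Our aim is to turn a pseudo-expectation into a point that nearly satisfies the constraints. We first construct concentrated squares whose average is close to $1$. We write $\avg$ for the mean over $\phi\in[0,2\pi]$.

\begin{proposition}[Kernel]
\label{kernel}
Let $m\ge1$ and $N\ge8$ be integers, and put $\beta=(8/N)^{2m}$. There are univariate polynomials $\chi_\phi$ of degree at most $m(N-1)$, continuous in $\phi$, such that
\[
B(t)=\avg\chi_\phi(t)^2\qquad\text{and}\qquad A(t)=\avg\big[\chi_\phi(t)^2(t-2\cos\phi)^{2m}\big]
\]
satisfy $1\le B\le1+\beta$ and $A\le\beta$ on $[-1,1]$.
\end{proposition}

\begin{proof}
Let $\kappa(\phi)=\big(\frac{\sin(N\phi/2)}{N\sin(\phi/2)}\big)^{2m}$, a power of the Fej\'er kernel. It is a cosine polynomial of degree $m(N-1)$ with
\[
0\le\kappa\le\kappa(0)=1,\qquad\avg\kappa\le1/N,\qquad\kappa(\phi)\sin^{2m}(\phi/2)\le N^{-2m}.
\]
It has at most $2mN$ nonzero Fourier coefficients, and they sum to $1$. Hence $Z:=\avg\kappa^2\ge1/(2mN)$ by the Cauchy--Schwarz inequality. Write $\kappa_\pm=\kappa(\theta\pm\phi)$ and define
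\[
\chi_\phi(2\cos\theta)=(\kappa_++\kappa_-)/\sqrt{2Z}.
\]
The right-hand side is a cosine polynomial in $\theta$, so $\chi_\phi$ is a polynomial of the required degree.

Let $t=2\cos\theta\in[-1,1]$, with $\theta\in[\pi/3,2\pi/3]$. The angles $\theta\pm\phi$ sum to $2\theta$, so one of them is at distance at least $\pi/3$ from $2\pi\mathbb Z$. Thus $\min(\kappa_+,\kappa_-)\le(2/N)^{2m}$, and
\[
0\le B(t)-1=Z^{-1}\avg(\kappa_+\kappa_-)\le Z^{-1}(2/N)^{2m}\avg(\kappa_++\kappa_-)\le4m(2/N)^{2m}.
\]
Next, $|t-2\cos\phi|=4|\sin\frac{\theta+\phi}2\sin\frac{\theta-\phi}2|$ gives $\kappa_\pm\cdot(t-2\cos\phi)^{2m}\le(4/N)^{2m}$. Since $\chi_\phi(t)^2\le(\kappa_+^2+\kappa_-^2)/Z$, we obtain
\[
A(t)\le Z^{-1}(4/N)^{2m}\avg(\kappa_++\kappa_-)\le4m(4/N)^{2m}.
\]
Both bounds are at most $\beta$, because $4m\le4^m$.
\end{proof}

\begin{proposition}[Rounding]
\label{round}
Suppose that $f$ and all members of $G$ satisfy~\eqref{size}. Let $m\ge1$, $N\ge8$ and $r\ge(d+1)mN+2D$ be integers, and put $\delta=128\,dD^2M/N^2$. For every pseudo-expectation $L$ for $Q_r(G)$, there are a random point $\xi\in K$ and a random number $\zeta\ge0$ such that
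\[
g(\xi)\ge-\zeta\quad\forall g\in G,\qquad\ee\,\zeta^m\le\delta^m,\qquad L(f)\le\ee f(\xi)+2\delta .
\]
\end{proposition}

\begin{proof}
\emph{Construction.} For $I\subseteq[d]=\{1,\dots,d\}$, let $P_I=\prod_{j\in I}B(x_j)$. This is an SOS, as $B$ is univariate and nonnegative on $\rr$. Proposition~\ref{basic}(1) and the bound on $r$ give
\begin{equation}
\label{peel}
L\big(P_I\,U(x_j)\big)\ge0\quad\text{if } j\notin I,\ \deg U\le4mN\text{ and }U\ge0\text{ on }[-1,1].
\end{equation}
Taking $U=B-1$ repeatedly, we get $1\le L(P_I)\le W:=L(P_{[d]})$.

For $\phi\in[0,2\pi]^d$, put $S_\phi=\prod_j\chi_{\phi_j}(x_j)$. The mean of $S_\phi^2$ is $P_{[d]}$. We may therefore draw $\phi$ with density $L(S_\phi^2)/W$ with respect to the uniform probability. Since $S_\phi^2\,Q_{m+D}(G)\subseteq Q_r(G)$, the form
\[
L_\phi(\psi)=L(S_\phi^2\psi)/L(S_\phi^2)
\]
is almost surely a pseudo-expectation for $Q_{m+D}(G)$. If $L(S_\phi^2)=0$, then $L(S_\phi^2\psi)=0$ for $\deg\psi\le2(m+D)$, by Proposition~\ref{basic}(2). Hence, for all such $\psi$,
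\begin{equation}
\label{mean}
\ee L_\phi(\psi)=L(P_{[d]}\psi)/W .
\end{equation}
Set $\xi_j=L_\phi(x_j)$, which lies in $[-1,1]$ by Proposition~\ref{basic}(2). Set also
\[
y_j=x_j-\xi_j,\qquad e=\sum_jL_\phi(y_j^2),\qquad\zeta=2D^2Me .
\]

\emph{Constraints.} Let $\psi$ satisfy~\eqref{size}. Taylor's formula reads
\[
\psi=\psi(\xi)+\sum_j\partial_j\psi(\xi)\,y_j+\sum_{j,l}y_jy_l\psi_{jl},\qquad
\psi_{jl}=\int_0^1(1-t)\,(\partial_j\partial_l\psi)\big((1-t)\xi+tx\big)\,dt .
\]
Each coordinate of $(1-t)\xi+tx$ has norm at most $1$. So $\sum_{j,l}\|\psi_{jl}\|\le\frac12\sum_{j,l}\|\partial_j\partial_l\psi\|\le2D^2M$. With $H=\|\psi_{jl}\|$, the polynomials
\[
2H(y_j^2+y_l^2)\pm4y_jy_l\psi_{jl}=(y_j+y_l)^2(H\pm\psi_{jl})+(y_j-y_l)^2(H\mp\psi_{jl})
\]
lie in $Q_D(\emptyset)$, by Proposition~\ref{basic}(2). Therefore $|L_\phi(y_jy_l\psi_{jl})|\le He$. As $L_\phi(y_j)=0$, we obtain
\begin{equation}
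\label{taylor}
|L_\phi(\psi)-\psi(\xi)|\le\zeta .
\end{equation}
For $g\in G$ we have $L_\phi(g)\ge0$, and so $g(\xi)\ge-\zeta$.

\emph{Moments.} Fix $j$, and let $z=x_j-2\cos\phi_j$ and $\gamma=L_\phi(z^2)$. Then $\gamma=L_\phi(y_j^2)+(\xi_j-2\cos\phi_j)^2$. The univariate polynomial $z^{2m}-\gamma^m-m\gamma^{m-1}(z^2-\gamma)$ is nonnegative on $\rr$, hence an SOS. It follows that $L_\phi(y_j^2)^m\le\gamma^m\le L_\phi(z^{2m})$. Averaging, and using~\eqref{peel} with $U=\beta-A$, gives
\[
\ee\big[L_\phi(y_j^2)^m\big]\le L\big(A(x_j)P_{[d]\setminus\{j\}}\big)/W\le\beta .
\]
By Minkowski's inequality, $(\ee\,e^m)^{1/m}\le d\beta^{1/m}=64d/N^2$. This is the bound $\ee\,\zeta^m\le\delta^m$.

\emph{Objective.} Let $\bar f=f-L(f)$. Then $L(\bar f)=0$, and $\|\bar f\|\le2M$ because $|L(f)-f(0)|\le M$. By telescoping,
\[
L(P_{[d]}\bar f)=\sum_{j=1}^dL\big(P_{[j-1]}\,(B(x_j)-1)\,\bar f\big).
\]
The bilinear form $(\psi,\psi')\mapsto L(P_{[j-1]}\psi\psi')$ is positive semidefinite in degrees at most $2mN+2D$. By~\eqref{peel} and Proposition~\ref{basic}(2), respectively,
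\[
L\big(P_{[j-1]}(B(x_j)-1)^2\big)\le\beta^2W,\qquad L\big(P_{[j-1]}\bar f^{\,2}\big)\le4M^2W .
\]
The Cauchy--Schwarz inequality and~\eqref{mean} now give $|\ee L_\phi(f)-L(f)|\le2dM\beta\le\delta$. We conclude with~\eqref{taylor} and $\ee\,\zeta\le\delta$.
\end{proof}

\subsection{Relaxed semantics}

For $r\ge D$, the \emph{relaxed semantics of order $r$} is
\begin{equation}
\label{relaxed}
F^{[r]}(v)(p)=\max_{i\in\allind}\ \inf\{\eta\mid\eta-p\circ T^i\in Q_r(G^i(v))\}.
\end{equation}
The functional $\FR$ of~\cite{AGM} has the same form, but its multipliers of $v(q)-q$ are scalars and it has no terms $\tau_j(1-x_j^2)$.

Evaluating a certificate at feasible points gives $F_0\le F^{[r]}$. With Proposition~\ref{basic}(2), this shows that $F^{[r]}$ is real valued. It is also monotone, since $v\le v'$ implies $Q_r(G^i(v'))\subseteq Q_r(G^i(v))$. The next bound holds uniformly in $v$, with no regularity assumption.

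\begin{corollary}[Precision]
\label{precision}
For an integer $k\ge2$, put
\begin{equation}
\label{epsk}
\eps_k=500\,d(d+1)^2D^2M\,\frac{\lceil2\log_2k\rceil^2}{k^2}.
\end{equation}
Then $F^{[k+2D]}(v)+2/k^2\le F_{\eps_k}(v)$ for all $v\in\rr^\pp$.
\end{corollary}

\begin{proof}
Let $m=\lceil2\log_2k\rceil$, $N=\lfloor k/((d+1)m)\rfloor$ and $\eps'=\frac{486}{500}\eps_k$. Then $\eps'+2/k^2\le\eps_k$. Fix $f=p\circ T^i$ and a pseudo-expectation $L$ for $Q_{k+2D}(G^i(v))$. By Proposition~\ref{basic}(3), it suffices to prove $L(f)\le F_{\eps'}(v)(p)$.

If $N<8$, then $\eps'\ge M$. Proposition~\ref{basic}(2) gives $g(0)\ge L(g)-M\ge-M$ for $g\in G^i(v)$, and $L(f)\le f(0)+M$. The point $x=0$ then proves the claim.

If $N\ge8$, apply Proposition~\ref{round}. From $k/((d+1)m)\le9N/8$ we get $3\delta\le\eps'$. By Markov's inequality, the event $\zeta>2\delta$ has probability at most $2^{-m}\le k^{-2}<1$. In particular, some point of $K$ satisfies $G^i(v)$ up to $2\delta$. Let $V$ be the maximum of $f$ over such points. Since $f\le V+2M$ on $K$,
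\[
L(f)\le V+2M/k^2+2\delta\le V+3\delta\le F_{\eps'}(v)(p).\qedhere
\]
\end{proof}

\section{Policy Iteration with Polynomial Multipliers}
\label{sec:policy}

\subsection{Policies}

The condition $F^{[r]}(v)\le v$ is bilinear in the bounds and the multipliers. A policy freezes the multipliers, as is customary for bilinear SOS problems in control~\cite{JW}.

\begin{definition}[Policies]
A \emph{policy} $\pi$ of order $r$ is a family of SOS polynomials $\lambda_{i,p,q}$, for $i\in\allind$ and $p,q\in\pp$, with $\deg(\lambda_{i,p,q}\,q)\le2r$ and $\lambda_{\init,p,q}=0$. It defines the map
\[
\Phi^\pi(v)(p)=\max_{i\in\allind}\ \inf\Big\{\eta\Bigm|\eta-p\circ T^i-\sum_{q\in\pp}\lambda_{i,p,q}\,(v(q)-q)\in Q_r(G^i)\Big\}.
\]
A pair $(\pi,y)$, with $y\in\rr^\pp$, is \emph{$h$-optimal at $u$} if $\Phi^\pi(u)\le y\le F^{[r]}(u)+h$.
\end{definition}

The map $\Phi^\pi$ is monotone because the multipliers are SOS, and $F^{[r]}\le\Phi^\pi$ by definition. For $h>0$, an $h$-optimal pair exists at every $u$. Indeed, for each $(i,p)$ choose a feasible solution of the SDP in~\eqref{relaxed} with value at most $F^{[r]}(u)(p)+h$, and let $y(p)$ be the largest of these values over $i$. This works even if an infimum is not attained or equals $-\infty$.

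\begin{proposition}[Policy evaluation]
\label{evaluation}
Suppose $\Phi^\pi(u)\le y$, and let $J=\{p\mid y(p)\le u(p)\}$.
\begin{enumerate}
\item The set
\begin{equation}
\label{feasible}
\{v\le u\mid\Phi^\pi(v)(p)\le v(p)\ \ \forall p\in J,\quad v(p)=u(p)\ \ \forall p\notin J\}
\end{equation}
has a least element $\Ev(\pi,u,y)$, and $\Ev(\pi,u,y)\le u\wedge y$.
\item If $\Fs(u)\le u\le w^0$, every element of~\eqref{feasible} is a post-fixpoint of $\Fs$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The set is bounded below by $u\wedge b$. By monotonicity of $\Phi^\pi$, it contains $u\wedge y$ and is closed under nonempty infima.

2. For $p\in J$, we have $\Fs(v)(p)=F_0(v)(p)\le\Phi^\pi(v)(p)\le v(p)$. For $p\notin J$, we have $\Fs(v)(p)\le\Fs(u)(p)\le u(p)=v(p)$.
\end{proof}

\begin{remark}
The vector $\Ev(\pi,u,y)$ minimizes $\sum_pv(p)$ over~\eqref{feasible}. The constraint $\Phi^\pi(v)(p)\le v(p)$ says that certain polynomials, affine in $v$, belong to the closures of the cones $Q_r(G^i)$. Up to this closure, the evaluation is one SDP. Polynomial multipliers are set aside in~\cite[Remark~1]{AGM} because an inequality $\lambda(x)v(p)+c\le v(p)$ can fail for large $x$. That obstacle does not arise here, since the terms $\lambda q$ and $p\circ T^i$ stay in the constraint.
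\end{remark}

\subsection{Policy iteration}

We first record what approximate policies give in the original setting. Each SOS value occurring in $\FR(v)$ is the infimum of a family of affine maps $c+\sum_q\lambda(q)v(q)$ with $\lambda\ge0$, and this family does not depend on $v$. A \emph{scalar policy} picks one map in each family. Substituting these maps in $\FR$ gives a monotone map $\Phi^\pi\ge\FR$, for which $\Ev$ is computed by a linear program.

\begin{proposition}[Scalar multipliers]
\label{scalar}
Let $w^0\in\rr^\pp$ satisfy $\FR(w^0)\le w^0$, with $(w^0)^\star$ possibly unbounded. Let $0\le h_k\to0$. Suppose that $w^k=\Ev(\pi_k,w^{k-1},y^k)$, where $\pi_k$ is a scalar policy and
\[
\Phi^{\pi_k}(w^{k-1})\le y^k\le\FR(w^{k-1})+h_k .
\]
Such a choice always exists if $h_k>0$. Then the $w^k$ are post-fixpoints of $\FR$ and decrease to a fixpoint of $\FR$.
\end{proposition}

\begin{proof}
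The proof of Proposition~\ref{evaluation} applies with $\FR$ in place of $\Fs$. By induction, $b\le\FR(w^k)\le w^k\le w^{k-1}$, and $w^k\le\FR(w^{k-1})+h_k$. These values are finite, so the next policy exists when its tolerance is positive. The limit $w^\infty$ satisfies $\FR(w^\infty)\le w^\infty$ by monotonicity. Each coordinate of $\FR$ is a finite maximum of infima of continuous functions, so it is upper semicontinuous on all of $\rr^\pp$. Hence $w^\infty\le\limsup_k\FR(w^{k-1})\le\FR(w^\infty)$.
\end{proof}

For $h_k=0$ this is the iteration of~\cite{AGM}, whose attainment hypothesis at the limit is therefore superfluous. To reach the exact semantics we use the algorithm of Figure~\ref{algo}. Its inner loop is a Kleene iteration, capped by the current invariant and padded in the manner of $\eps$-inflation~\cite{Rump}. It starts from the vector $\ell$ defined by $\ell(p)=p(0)-M$, which satisfies $\ell\le b$.

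\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Input:} a vector $w^0$ satisfying~\eqref{H}.

\textbf{For} $k=1,2,\dots$
\begin{enumerate}
\item Set $r=k+2D$, $h=1/k^2$ and $u=\ell$.
\item Select a pair $(\pi,y)$ of order $r$ that is $h$-optimal at $u$.
\item If $w^{k-1}\wedge y\not\le u$, replace $u$ by $u\vee\big(w^{k-1}\wedge(y+h)\big)$ and return to Step~2.
\item Output $w^k=\Ev(\pi,u,y)$.
\end{enumerate}
\end{minipage}}
\caption{Policy iteration with polynomial multipliers.}
\label{algo}
\end{figure}

\begin{theorem}[Convergence of the algorithm of Figure~\ref{algo}]
\label{main}
Consider a PPS with weak inequalities, and assume~\eqref{H}. For all choices made in Step~2:
\begin{enumerate}
\item Iteration $k$ ends after at most $1+\sum_p\lceil k^2(w^0(p)-\ell(p))\rceil$ selections, and $\Fs(w^k)\le w^k\le w^{k-1}$.
\item The sequence $(w^k)$ converges, and its limit satisfies $\Fs(w^\infty)=w^\infty$.
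\item For all $k\ge2$, with $\eps_k$ given by~\eqref{epsk},
\[
\mu\le w^k\le\mu_{\eps_k}.
\]
Consequently, $w^k\le\mu_++O(k^{-\nu})$ for some $\nu>0$, and $w^\infty=\mu$ if $\mu$ is stable. Moreover, if $\Fs(v)(p)<v(p)$ for all $p$, then $w^k\le v$ for all large $k$.
\item If $\mu$ is Lipschitz stable, then $w^k=\mu+O(1/k^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Assume inductively that $\Fs(w^{k-1})\le w^{k-1}\le w^0$. Then $\ell\le u\le w^{k-1}$ throughout the inner loop, and $u$ never decreases. Each return to Step~2 is caused by some $p$ with $y(p)>u(p)$ and $w^{k-1}(p)>u(p)$. The update either raises $u(p)$ by more than $h$ or sets it to $w^{k-1}(p)$. This gives the bound on the number of selections.

At the exit, $\Fs(u)=F_0(u)\le y$ and $\Fs(u)\le\Fs(w^{k-1})\le w^{k-1}$. So $\Fs(u)\le w^{k-1}\wedge y\le u$. Proposition~\ref{evaluation} gives $\Fs(w^k)\le w^k\le u\le w^{k-1}$.

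2. The sequence decreases and is bounded below by $\mu$, so it converges. From $\Fs(w^\infty)\le\Fs(w^k)\le w^k$ we get $\Fs(w^\infty)\le w^\infty$. For $k\ge2$, the final values of $u$ and $y$ satisfy
\[
w^k\le y\le F^{[r]}(u)+h\le F^{[r]}(w^{k-1})+h\le F_{\eps_k}(w^{k-1}),
\]
by Corollary~\ref{precision}. Proposition~\ref{perturb}(1) then gives $w^\infty\le F_0(w^\infty)=\Fs(w^\infty)$.

3. We claim that, for every $z\in\rr^\pp$,
\begin{equation}
\label{compare}
w^0\wedge\big(F^{[r]}(z)+2h\big)\le z\quad\Longrightarrow\quad w^k\le z .
\end{equation}
Such a $z$ satisfies $z\ge b\ge\ell$, so $u\le z$ after Step~1. If $u\le z$, then $y+h\le F^{[r]}(z)+2h$, and Step~3 preserves $u\le z$. Since $w^k\le u$, the claim follows.

By Corollary~\ref{precision}, the vector $z=\mu_{\eps_k}$ satisfies the premise of~\eqref{compare}. The remaining statements follow from Proposition~\ref{perturb}(2) and~(3), as $F_0\le\Fs$ and $\eps_k=O(1/k)$.

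4. Let $\pp'=\{p\mid\mu(p)<w^0(p)\}$. Choose $\bar\eps>0$ and $C>0$ such that, for $0\le\eps\le\bar\eps$, we have $\mu_\eps\le\mu+C\eps$ and $\mu_\eps(p)<w^0(p)$ for $p\in\pp'$. Then
\begin{equation}
\label{uncapped}
F_\eps(\mu_\eps)(p)=\mu_\eps(p)\qquad(p\in\pp',\ 0\le\eps\le\bar\eps).
\end{equation}
Enlarge $C$ so that $p\circ T^i\le\mu(p)+C\bar\eps$ on $K$ for all $i$ and $p$.

We use Proposition~\ref{round} with $m=2$ and $N=\lfloor k/(2d+2)\rfloor$, so that $h\le\delta=O(1/k^2)$. Put $t=(C+5)\delta$ and $z=\mu_t$. Take $k$ large enough that $N\ge8$ and $t\le\bar\eps$. Fix $p\in\pp'$, $f=p\circ T^i$ and a pseudo-expectation $L$ for $Q_r(G^i(z))$, and let $(\xi,\zeta)$ be its rounding. There are three cases.
\begin{itemize}
\item If $\zeta\le t$, then $f(\xi)\le F_t(z)(p)-t=z(p)-t$, by~\eqref{uncapped}.
\item If $t<\zeta\le\bar\eps$, then $f(\xi)\le F_\zeta(z)(p)\le F_\zeta(\mu_\zeta)(p)=\mu_\zeta(p)\le z(p)+C\zeta$.
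\item If $\zeta>\bar\eps$, then $f(\xi)\le z(p)+C\zeta$ by the choice of $C$.
\end{itemize}
In every case, $f(\xi)\le z(p)-t+(C+1)\zeta^2/t$. Taking expectations,
\[
L(f)+2h\le z(p)-t+(C+1)\delta^2/t+4\delta\le z(p)-t+5\delta\le z(p).
\]
By Proposition~\ref{basic}(3), $F^{[r]}(z)(p)+2h\le z(p)$ for $p\in\pp'$. For the other templates, $z(p)=w^0(p)$. Thus~\eqref{compare} gives $w^k\le\mu_t\le\mu+C(C+5)\delta$.
\end{proof}

\paragraph{Computational considerations}
A selection costs $|\pp|\,|\allind|$ SDPs, with blocks of size at most $\binom{d+r}{d}$. The proof uses only that $w^k$ lies in~\eqref{feasible} and that $w^k\le u\wedge y$. So Step~4 may be stopped early, and even $w^k=u\wedge y$ is allowed. The upper bounds in assertions~3 and~4 come from the ascending search and do not depend on earlier iterates, so values of $k$ may be skipped. For a fixed system with $\mu$ Lipschitz stable, accuracy $\eta$ thus requires $O(1/\eta)$ SDPs of order $O(\eta^{-1/2})$. As in~\cite{AGM}, certificates are assumed to be exactly feasible.

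\subsection{Initialization and stability}

The initialization of~\cite[Section~5.3]{AGM} satisfies~\eqref{H} after rescaling, since it bounds every $x_j^2$. One can also start from any more precise post-fixpoint of $\FR$, such as the limit in Proposition~\ref{scalar}. Our iterates are then at least as precise as that limit.

We now show that instability is exceptional for a large class of templates. Given a PPS and $s\ge1$, its \emph{dilation} $\mathcal S_s$ has the same guards, the updates $sT^i$, and the initial set $s\xin$, described by the polynomials $g(x/s)$, $g\in G^{\init}$. Consider two conditions on the original system.
\begin{itemize}
\item[(R)] \emph{Radially increasing templates.} For $p\in\pp$, we have $\langle\nabla p(y),y\rangle>0$ whenever $p(y)\ge b(p)$.
\item[(E)] \emph{Linear error bound.} For each $i\in\allind$ and each bounded set, there is a constant $c$ such that, for all small $\eps>0$, any point of that set satisfying $G^i$ up to $\eps$ is within $c\eps$ of a point satisfying $G^i$.
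\end{itemize}
Condition (R) holds for convex templates with $p(0)<b(p)$, and for homogeneous templates with $b(p)>0$. Condition (E) does not involve the templates. It holds when each $G^i$ is affine~\cite{Hof} or satisfies the Mangasarian--Fromovitz condition at all its feasible points~\cite{Rob}. The use of semi-algebraicity below, to exclude finitely many parameter values, is in the spirit of~\cite{BHP}.

\begin{theorem}[Stability of dilations]
\label{generic}
Assume (R). There is a finite set $\Sigma$ with the following property. If $s\in[1,\infty)\setminus\Sigma$ and $w^0\in\rr^\pp$ describes a bounded inductive invariant of $\mathcal S_s$, then the best template invariant of $\mathcal S_s$ is stable. If (E) also holds, it is Lipschitz stable.
\end{theorem}

\begin{proof}
Let $I$ be the set of $s\ge1$ for which the exact semantics of $\mathcal S_s$ has a post-fixpoint in $\rr^\pp$, and let $\mu(s)$ be the least one. The set $I$ and the map $\mu(\cdot)$ are first-order definable, hence semi-algebraic. So there is a finite set $\Sigma$ such that every $s\in I\setminus\Sigma$ is an interior point of $I$ at which $\mu(\cdot)$ is differentiable~\cite{BCR}.

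Fix such an $s$. We do not rescale here: $K$ is any cube centered at $0$ that contains $(w^0)^\star$. After the substitution $x\mapsto sx$ in the initial case, every term of the semantics of $\mathcal S_s$ maximizes $p(sT^i(x))$ under the constraints $G^i(v)$. In $F_\eps$, the variable $x$ still ranges within $K$.

For small $h\in(0,1]$, let $z=\mu(s+h)=\mu(s)+O(h)$. If $y\in\xin$ and $p(y)=b(p)$, then (R) shows that $\tau\mapsto p(\tau y)$ increases on $[1,\infty)$. Hence $z\ge b$.

Let $Y=\bigcup_{i\in\allind}T^i(2K)$. By (R) and compactness, there is $\gamma>0$ such that $\langle\nabla p(\tau y),\tau y\rangle\ge\gamma$ whenever $y\in Y$, $\tau\in[s,s+1]$ and $p(\tau y)\ge b(p)-\gamma$. Put $c_0=\gamma/(s+1)$. For $y\in Y$, either $p(sy)\le b(p)-\gamma$, or $\tau\mapsto p(\tau y)$ stays above $b(p)-\gamma$ on $[s,s+1]$ and has derivative at least $c_0$ there. In both cases,
\[
p(sy)\le\max\{b(p),\,p((s+h)y)\}-c_0h .
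\]
As $z$ is a post-fixpoint for $\mathcal S_{s+h}$, we deduce that
\begin{equation}
\label{margin}
p(sT^i(x))\le z(p)-c_0h\qquad\text{for all }x\in2K\text{ satisfying }G^i(z).
\end{equation}
Thus $F_0(z)\le z-c_0h$, and Proposition~\ref{perturb}(2) gives $\mu_+\le z$. Letting $h\downarrow0$ proves stability.

Now assume (E). Polynomials are Lipschitz on $2K$, so there is a constant $a\ge1$ with the following property for small $\eps$. To each $x\in K$ satisfying $G^i$ up to $\eps$ corresponds a point $x'\in2K$ satisfying $G^i$, such that all templates and all functions $p(sT^i(\cdot))$ differ by at most $(a-1)\eps$ between $x$ and $x'$. Take $h=2a\eps/c_0$ and $v=z-a\eps$. If $x$ satisfies $G^i(v)$ up to $\eps$, then $x'$ satisfies $G^i(z)$. By~\eqref{margin},
\[
\eps+p(sT^i(x))\le z(p)-c_0h+a\eps=v(p).
\]
So $F_\eps(v)\le v$, and $\mu_\eps\le v\le\mu(s)+O(\eps)$.
\end{proof}

\section{Details of the Running Example}
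\label{sec:example}

We return to Examples~\ref{running} and~\ref{running2}, with $D=2$. The best bound on $q_3=x_3$ is $\mu(q_3)=0$. The lower bounds below use polynomial inequalities to limit the multipliers, a technique due to Stengle~\cite{Ste}; see also~\cite{BS}.

\begin{proposition}[Sharpness]
\label{sharp}
Let $c=1/40000$ and $r\ge2$.
\begin{enumerate}
\item Every post-fixpoint $v\in\rr^\pp$ of $\FR$ has $v(q_3)\ge1/4$. This holds for all degrees of the guard multipliers, even if the terms $\tau_j(1-x_j^2)$ are added.
\item Let $\alpha=0$, so that $\mu$ is Lipschitz stable. Every post-fixpoint $v$ of $F^{[r]}$ has $v(q_3)\ge c/r^2$. The algorithm of Figure~\ref{algo} has $w^k(q_3)=\Theta(1/k^2)$.
\item Let $\alpha=1$. Every post-fixpoint $v$ of $F^{[r]}$ has $v(q_3)>1/2$, and $w^k(q_3)>1/2$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
All the vectors in question dominate $\mu$.

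1. A certificate with scalar multipliers makes $\eta-q_3\circ T^1-\sum_q\lambda(q)(v(q)-q)$ nonnegative at the two points $(1,\pm1,0)$. Over these points, each template $q$ has mean at most $\mu(q)\le v(q)$, while $q_3\circ T^1$ has mean $1/4$. Averaging gives $\eta\ge1/4$.

2 and 3. We first prove that
\begin{equation}
\label{lower}
F^{[r]}(v)(q_3)\ge\alpha\min\{v(q_3),1/2\}+c/r^2\qquad\text{for all }v\ge\mu .
\end{equation}
Suppose $\eta'-q_3\circ T^1\in Q_r(G^1(v))$. Substitute $x_3=a:=\min\{v(q_3),1/2\}$. Each generator becomes a nonnegative constant, possibly plus one of $1-x_1^2$, $1-x_2^2$, $-q_1$, $-q_2$. With $\eta=4(\eta'-\alpha a)$, we obtain an identity in $x_1,x_2$,
\begin{equation}
\label{identity}
\eta-f_0=\sigma_0+\tau_1(1-x_1^2)+\tau_2(1-x_2^2)-\sigma_1q_1-\sigma_2q_2,
\end{equation}
with SOS multipliers of degree at most $2r$. Write $\sigma=\sigma_0+\tau_1+\tau_2=\sum_jS_j^2$, and let $P=\sum_jS_j(0)S_j$. Then $\deg P\le r$, $P(0)=\sigma(0)=\eta\ge0$ and $P^2\le\eta\sigma$.

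The quadratic forms $q_1$ and $q_2$ are harmonic. So the Laplacian of~\eqref{identity} at the origin gives $-2=\Delta\sigma(0)-2\tau_1(0)-2\tau_2(0)$. Since $\Delta\sigma(0)\ge2\Delta P(0)$, we get
\begin{equation}
\label{laplace}
\Delta P(0)\le\eta-1 .
\end{equation}

Fix $\gamma\in[0,1]$ and consider the segment $x(t)=\frac t2(1,\gamma)$, $|t|\le1$. On it, $q_1,q_2\le0$ and $-f_0\le t^2/16$. By~\eqref{identity}, $\frac34\sigma\le\eta+t^2/16$, and therefore $|P(x(t))|\le2\eta+\sqrt\eta\,|t|/2$. The polynomial $U(t)=(P(x(t))-\eta)/t$ thus satisfies
\[
|U(t)|\le12\eta r+\sqrt\eta/2\qquad\text{for }1/(4r)\le|t|\le1 .
\]
Let $U_*=\max_{[-1,1]}|U|$. Bernstein's inequality states that $|U'(t)|\le rU_*/\sqrt{1-t^2}$. Hence $|U'|\le2rU_*$ for $|t|\le1/(4r)$. It follows that $U_*\le12\eta r+\sqrt\eta/2+U_*/2$, that is, $U_*\le24\eta r+\sqrt\eta$.

Let $H(\gamma)$ be the second derivative of $P$ at the origin along $(1,\gamma)$. Then $|H(\gamma)|=8|U'(0)|\le8r(24\eta r+\sqrt\eta)$. Moreover $\Delta P(0)=3H(0)-4H(\frac12)+2H(1)$. Together with~\eqref{laplace}, this yields
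\[
1\le\eta+72\,(24\eta r^2+\sqrt\eta\,r).
\]
This is false if $\sqrt\eta\,r\le1/100$. So $\eta/4>c/r^2$, which proves~\eqref{lower}.

The statements on post-fixpoints follow at once from~\eqref{lower}. For the iterates, consider the set $J$ used in Step~4. If $q_3\in J$, then $w^k(q_3)\ge F^{[k+4]}(w^k)(q_3)$. Otherwise, the exit test of Step~3 gives $w^k(q_3)=u(q_3)=w^{k-1}(q_3)$. By induction from $w^0(q_3)=1$, we get $w^k(q_3)\ge c/(k+4)^2$ if $\alpha=0$, and $w^k(q_3)>1/2$ if $\alpha=1$. The upper bound for $\alpha=0$ is Theorem~\ref{main}(4).
\end{proof}

For $\alpha=0$ we have $\mu_\eps(q_3)\le4\eps$. So the sequence $\eps_k$ in Theorem~\ref{main}(3) cannot be replaced by one that is $o(1/k^2)$. For $\alpha=1$, no algorithm whose outputs are post-fixpoints of the maps $F^{[r]}$ converges to $\mu$. The stability hypothesis therefore cannot be dropped for any such algorithm.

\section{Conclusion}

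For systems with weak inequalities and a bounded starting invariant, polynomial multipliers of increasing degree allow policy iteration to converge to a fixpoint of the exact template semantics. With the ascending search, this fixpoint is the least one whenever the least one is stable. Under Lipschitz stability the error decreases quadratically in the order, and this rate is optimal in the worst case for the certificates used.

We have not determined whether the logarithm in $\eps_k$ is necessary, nor whether stability is generic for templates that violate (R). Our results are theoretical, and the practical cost of raising the degree remains to be measured.

\end{document}
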